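\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\eps{\varepsilon}
\def\R{{\mathbb R}}
\def\KL{{\rm KL}}
\def\cN{{\cal N}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{obs}[thm]{Observation}
\newtheorem{fct}[thm]{Fact}
\newtheorem{que}[thm]{Question}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\title{Approximating $L_1$-distances between mixtures of arbitrary
product densities in almost linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the $L_1$-distance between two mixtures of $n$ product densities
on $\R^d$. In high dimension the known relative-error algorithms take time
at least quadratic in $n$. We show that, for every $\eta>0$, the distance can be
approximated with relative error $\eps$ plus additive error $\Delta$ using
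$n^{1+\eta}\Delta^{-\eta}$ operations, times a polynomial in $d$, $1/\eps$ and
the size of one marginal. Thus in dimension $n^{o(1)}$ every inverse-polynomial
distance can be estimated with small relative error in almost linear time.

The marginals can be discrete, piecewise polynomial, exponential or normal, with
no conditions on their supports, scales or overlaps. The algorithm applies products
of Cauchy random projections to a large implicit sample. A branching process builds
the sample and attaches to each part of it the few components that matter there.
\end{abstract}

\section{Introduction}

Let $f_1$ and $f_2$ be mixtures of product densities on $\R^d$, with $n$
components between them. Our task is to estimate $\|f_1-f_2\|_1$, which is twice
the total variation distance. We assume only that each marginal of each component
is piecewise polynomial, with at most $q$ pieces of degree less than $q$. Examples
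are mixtures of product distributions over an alphabet of size $q$ (latent class
models), mixtures of uniform distributions on boxes, and kernel estimates with
product kernels whose bandwidths vary from point to point.

For $d=1$, Mahalanabis and \v{S}tefankovi\v{c}~\cite{MS08} showed how to evaluate
Cauchy random projections~\cite{I06} of such mixtures, and obtained relative-error
algorithms whose cost is linear in $n$. In high dimension exact computation is
\#P-hard already for two product distributions~\cite{BGM23}. For this case there is a
relative-error scheme~\cite{FGJW23}, and even a linear-time one~\cite{ABG26}. The
schemes of~\cite{FFYZ26,F26} handle mixtures, in time exponential in $n$.
Bhattacharyya, Cormode, Fu and Meel~\cite{BCFM26} recently achieved polynomial
time over finite alphabets. Their algorithm maintains an embedding of the whole
$n$-dimensional span of the components and uses
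$\tilde O(qd^3n^2/\eps^2+dn^{\omega})$ operations, where $\omega$ is the matrix
multiplication exponent. We ask whether the linear dependence on $n$ of the
one-dimensional algorithm can be recovered in high dimension.

We use the ``almost relative'' error that Phillips and Tai~\cite{PT20} used for
the Gaussian kernel distance. A {\em $(\delta,\eps,\Delta)$-approximation} of the
distance is a number $W$ which, with probability at least $1-\delta$, satisfies
$$
\big|\,W-\|f_1-f_2\|_1\big|\leq \eps\|f_1-f_2\|_1+\Delta .
$$
Throughout, $\delta,\eps,\Delta\in(0,1/2)$. One should think of $\Delta$ as, say,
$n^{-100}$.

The Monte Carlo method gives such an approximation. If $X$ is drawn from
$(f_1+f_2)/2$, then $2|f_1(X)-f_2(X)|/(f_1(X)+f_2(X))$ lies in $[0,2]$ and has mean
$\|f_1-f_2\|_1$, so $O(\eps^{-1}\Delta^{-1}\ln(1/\delta))$ samples suffice. Every sample
has to be evaluated on $n$ components, and hence the cost is quadratic already for
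$\Delta=1/n$. Batching the evaluations is unlikely to help. Under the strong exponential
time hypothesis, evaluating a sum of $n$ Gaussian kernels at $n$ given points to
inverse-polynomial accuracy takes nearly quadratic time, even in dimension
$O(\log n)$~\cite{AA22}.

We show that the factor $1/\Delta$ in the Monte Carlo bound can be replaced by an
arbitrarily small power of $n/\Delta$. For every $\eta>0$ we obtain a
$(\delta,\eps,\Delta)$-approximation using
$$
n^{1+\eta}\,\Delta^{-\eta}\,{\rm poly}(dq/\eps)\,\ln(1/\delta)
$$
operations (Theorem~\ref{main}). The degree of the polynomial depends on $\eta$ and is
very large, so the result is asymptotic. For exponentially small distances the
algorithm of~\cite{BCFM26} remains the faster one. We count arithmetic operations on
real numbers, comparisons, roots, and uniform or Cauchy samples at unit cost.

The paper is organized as follows. Section~\ref{s2} recalls the one-dimensional
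projections and extends them to tensors. In Section~\ref{s3} we state the theorem and
reduce it to a crude estimate. Section~\ref{s4} describes the branching process, and
Section~\ref{s5} uses it to obtain the crude estimate. The main lemma of the analysis is
proved in Section~\ref{s6}.

\section{Cauchy random projections}\label{s2}

We first pass to finite alphabets, following Section~5 of~\cite{MS08}. We need the
following Markov-type inequality.

\begin{fct}[\cite{HST37}; see Theorem 5.4 of~\cite{MS08}]\label{markov}
There is a constant $c_0$ such that every polynomial $p$ of degree less than $q$
satisfies $\int_0^1|p'|\leq c_0q^2\int_0^1|p|$.
\end{fct}

In each coordinate the endpoints of the pieces determine at most $2nq$ bounded
intervals. Split each interval into $r=\lceil c_0q^2d/\eps\rceil$ equal {\em bins}.
After adding empty bins we can name the bins, from left to right, by the strings in
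$\Omega=\{0,1\}^\ell$, where $\ell\geq 2$ and
$$
n\leq Q:=2^\ell=O(nq^3d/\eps).
$$

\begin{lem}\label{disc}
Replacing every marginal by the vector of its masses on the bins multiplies
$\|f_1-f_2\|_1$ by a factor in $[1-\eps,1]$.
\end{lem}

\begin{proof}
Let $p$ be a polynomial of degree less than $q$ on $[0,1]$, and let $b$ be one of $r$
equal bins. If $p$ has no zero in $b$ then $|\int_b p|=\int_b|p|$. Otherwise
$\int_b|p|\leq r^{-1}\int_b|p'|$. By Fact~\ref{markov}, $\sum_b|\int_b p|$ lies between
$(1-\eps/d)\int|p|$ and $\int|p|$. Apply this to $f_1-f_2$ in one coordinate at a time,
keeping the other coordinates fixed.
\end{proof}

From now on the components are product distributions
$p_i=p_{i1}\otimes\dots\otimes p_{id}$ on $\Omega^d$, $i\in[n]$. A point of $\Omega^d$
is a string of $D:=d\ell$ bits. For $A\subseteq[d]$ we write $x_A$ for the restriction of
$x$ to $A$. More generally, if $u$ assigns values to some of the bits, then $p_i(u)$ is
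the probability of that assignment. We access the marginals only in the following two ways.

\begin{obs}\label{access}
The mass that $p_{ij}$ gives to an interval of bins can be computed in $O(q^2)$
operations. Given $j$ and $\xi\in\R^\Omega$, all the inner products
$\langle\xi,p_{ij}\rangle$, $i\in[n]$, can be computed in $O(Qq^2)$ operations. Both
statements remain true if the marginals are conditioned on an interval of bins.
\end{obs}

The second statement is the prefix-sum method of~\cite{MS08}. One computes the prefix
sums of the vectors $\xi_b\int_b(1,t,\dots,t^{q-1})\,{\rm d}t$. Each piece then
contributes the inner product of its coefficient vector with a difference of two prefix sums.

Let $F$ be a real tensor with $H$ indices. Its {\em Cauchy projection} is
$$
\Pi(F)=\sum_{t_1,\dots,t_H}F(t_1,\dots,t_H)\,\xi_1(t_1)\cdots\xi_H(t_H),
$$
where the $\xi_k(t)$ are independent standard Cauchy variables. For a tensor of rank one,
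$\Pi(F)$ is a product of $H$ inner products. Projections of this type go back to Indyk and
McGregor~\cite{IM08}, and sharper sketches are known~\cite{LWY21}. The following simple
bound, proved in the appendix, is all we need. We write $\|F\|_1$ for the sum of the
absolute values of the entries.

\begin{lem}\label{chaos}
If each index of $F$ takes at most $M\geq 8$ values, then
$$
\big(E|\Pi(F)|^{1/4}\big)^4\geq\|F\|_1\qquad\mbox{and}\qquad
\big(E|\Pi(F)|^{1/2}\big)^2\leq ({\rm e}\ln M)^{2H}\|F\|_1 .
$$
\end{lem}

\section{Mixtures of product densities}\label{s3}

Our main result is the following.

\begin{thm}\label{main}
For every $\eta>0$ there is a constant $c=c(\eta)$ with the following property. Let
$f_1,f_2$ be mixtures of product densities on $\R^d$ with $n$ components in total, each
marginal being piecewise polynomial with at most $q$ pieces of degree less than $q$. Then a
$(\delta,\eps,\Delta)$-approximation of $\|f_1-f_2\|_1$ can be computed using
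$O_\eta\big(n^{1+\eta}\Delta^{-\eta}(dq/\eps)^{c}\ln(1/\delta)\big)$ operations.
\end{thm}

In particular, suppose that $dq/\eps=n^{o(1)}$ and that the distance is at least $n^{-a}$
for some constant $a$. Then the distance can be approximated with relative error $\eps$ in
$O(n^{1+\eta}\ln(1/\delta))$ operations, for every $\eta>0$.

\begin{cor}
Theorem~\ref{main} remains true if marginals can also be normal or exponential, with
arbitrary parameters.
\end{cor}

\begin{proof}
Truncate the standard density where its exponent reaches $-\Theta(\ln(d/\Delta))$. Replace
$\exp$ by its Taylor polynomial of even degree $\Theta(\ln(d/\Delta))$, which is positive,
and normalize. With suitable constants each marginal moves by at most $\Delta/(4d)$ in $L_1$,
so the distance moves by at most $\Delta/2$. Apply Theorem~\ref{main} with $\Delta/4$ and
$\eta/2$. The spare factor $\Delta^{-\eta/2}$ absorbs the powers of $\ln(1/\Delta)$.
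\end{proof}

We now fix the parameters. Let $K\geq 11$ be an integer constant, and put
$$
\tau=K^{-K-5},\qquad h=20K^{K+2}\tau^{-K}.
$$
Let $C_K$ be a sufficiently large constant depending only on $K$; a value $K^{O(K^2)}$ will do.
Let $T$ be the smallest integer such that
\begin{equation}\label{par}
T\geq D^{C_K}\qquad\mbox{and}\qquad N:=T^{K^2}\geq\max\{Q,1/\Delta\}.
\end{equation}
Note that $n\leq N$. Since $D\geq 2$, we may assume that $T$ exceeds any given function of
$K$. The constants hidden in $T^{O(K)}$ will be absolute, so $T^{O(K)}=N^{O(1/K)}$ is a loss that
we can afford.

Theorem~\ref{main} follows from a crude estimate, which is proved in Section~\ref{s5}.

\begin{lem}\label{crude}
Let $g=\sum_{i=1}^n c_ip_i$, where $\sum_i|c_i|\leq 1$ and the $p_i$ are product distributions on
$\Omega^d$ accessible as in Observation~\ref{access}. Using $T^{O(K)}Qq^2$ operations we can
compute a number which, with probability at least $2/3$, is within a factor
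$\Gamma=T^{O(K)}$ of $\|g\|_1+\Delta$.
\end{lem}

Sinclair and Jerrum~\cite{SJ89} showed that crude estimates for self-reducible problems can be
made accurate. We use a particle version of their argument, in the spirit of~\cite{AV94}.

\begin{proof}[Proof of Theorem~\ref{main}]
Discretize by Lemma~\ref{disc} and write $g=(f_1-f_2)/2=\sum_i c_ip_i$, where $\sum_i|c_i|=1$.
For a string $u$ of at most $D$ bits let
$$
\mu(u)=\sum_{x\ {\rm begins\ with}\ u}|g(x)|\ +\ \Delta\sum_i|c_i|\,p_i(u).
$$
Then $\mu(u)=\mu(u0)+\mu(u1)$ and $\mu(\emptyset)=\|g\|_1+\Delta$. For strings of length $D$ we can
compute $\mu$ exactly.

Conditioning $p_i$ on the prefix $u$ conditions each marginal on an interval of bins. Hence, after
normalizing the coefficients $c_ip_i(u)$, Lemma~\ref{crude} gives an estimate $\phi(u)$ of $\mu(u)$.
(If these coefficients all vanish, then $\phi(u)=\mu(u)=0$.) We take the median of $O(D)$ runs. Then,
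with probability $0.99$, we have $\mu(u)/\Gamma\leq\phi(u)\leq\Gamma\mu(u)$ for all $u$ at once.
Assume that this holds. A value $\phi(u)$ is generated only when it is first needed, and is then stored.

Start with one particle at the empty string. A particle at $u$ places at each $v\in\{u0,u1\}$ a number
of particles obtained by independent unbiased rounding of $\phi(v)/\phi(u)$ to an adjacent integer. The
variance of this number is at most its mean. The expected number of particles at $v$ is
$\phi(v)/\phi(\emptyset)$, so each depth has at most $\Gamma^2$ particles in expectation. Let $Y_j$ be
the sum of $\phi(\emptyset)\mu(v)/\phi(v)$ over the particles at depth $j$, where $v$ is the position of
the particle. This is a martingale with $Y_0=\mu(\emptyset)$, and
$$
E(Y_j-Y_{j-1})^2\leq\phi(\emptyset)\sum_{|v|=j,\ \mu(v)>0}\frac{\mu(v)^2}{\phi(v)}
\leq\Gamma^2\mu(\emptyset)^2 .
$$
We can compute $Y_D$. By Chebyshev's inequality the average of $O(D\Gamma^2/\eps^2)$ independent copies
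of $Y_D$ is $(1\pm\eps)(\|g\|_1+\Delta)$ with probability $0.9$. We abort if the number of particles
exceeds ten times the above bound on its expectation, and we output twice the median of $O(\ln(1/\delta))$
repetitions. After dividing $\eps$ and $\Delta$ by a constant, this is the required approximation.

The cost is $T^{O(K)}Qq^2\eps^{-2}\ln(1/\delta)$. By~\eqref{par},
$T^{O(K)}\leq (d\ell)^{O(KC_K)}(Q/\Delta)^{O(1/K)}$, and the power of $\ell=\log_2Q$ is $O_K(Q^{1/K})$.
It remains to let $K$ be a large enough multiple of $1/\eta$.
\end{proof}

\section{Branching samples}\label{s4}

The idea of the proof of Lemma~\ref{crude} is to fix the values of a small random set of coordinates.
What remains of a mixture is then not too far from a single product distribution, and can be handled by
Lemma~\ref{chaos}. We may have to try about $n$ different values. For each value we need every component
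that has even an inverse-polynomial share in it, since a missing component can destroy a cancellation.
In this section we generate the values together with their lists of components, without comparing
all pairs.

Fix a set of coordinates, called a {\em block}, and read its bits in their natural order. In this
section $u$ denotes an assignment to an initial segment of these bits. A {\em schedule} is a set $S$ of at
most $K^2$ bit positions of the block. Put $b_j=T$ for $j\in S$ and $b_j=1$ otherwise, and let
$\theta=T^{-10K-2}$.

We define a weight $w(u)$ and a list $L(u)\subseteq[n]$, starting from $w(\emptyset)=1$ and
$L(\emptyset)=[n]$. If $u$ has length $j-1$ and $L(u)\neq\emptyset$, then for $v\in\{0,1\}$ let
\begin{align*}
r(v|u)&=\Big(1-\frac1D\Big)\frac{\sum_{i\in L(u)}p_i(uv)}{\sum_{i\in L(u)}p_i(u)}+\frac1{2D},\\
w(uv)&=\frac{w(u)}{b_j\,r(v|u)},\qquad\qquad
L(uv)=\{i\in L(u):\ w(uv)p_i(uv)\geq\theta\}.
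\end{align*}
Extensions of a string with an empty list have empty lists. The {\em load} of $i$ at $u$ is
$a_i(u)=w(u)p_i(u)$ if $i\in L(u)$, and $0$ otherwise. All these quantities are deterministic once the
schedule is given.

The {\em tree} of the block is random. Its root is labeled $\emptyset$. A node whose label $u$ has length
$j-1$ and a nonempty list gets $b_j$ children, with labels $uv$ for independent $v\sim r(\cdot|u)$. By a
{\em leaf} we mean a node whose label has full length and a nonempty list. There are at most $T^{K^2}=N$
leaves. By induction on the length of $u$,
\begin{equation}\label{count}
E[\mbox{number of nodes labeled }u]=1/w(u)\qquad\mbox{whenever }L(u)\neq\emptyset .
\end{equation}
Branching processes have been used in a similar way for set similarity search~\cite{CP17}.

\begin{dfn}
Let $y$ be an assignment to the block. Component $i$ {\em owns} $y$ if $a_i(u)\geq T^{-2}$ for all prefixes
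$u$ of $y$. The schedule {\em fits} $(i,y)$ if $T^{-1}\leq a_i(u)\leq T^2$ for all prefixes $u$ of $y$.
\end{dfn}

The next lemma says that a constant number of branching steps is enough to follow any given component.

\begin{lem}\label{fit}
Fix a block and $i\in[n]$.
\begin{enumerate}
\item[(a)] If $y$ is drawn from $p_i$, then with probability at least $1-(K^2+1)/T$ some schedule fits $(i,y)$.
\item[(b)] Fix a schedule. Let $V_i$ be the sum of $a_i(y)$ over the leaves whose label $y$ is such that the
schedule fits $(i,y)$. Then $EV_i^2\leq T^3$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) We build $S$ while reading $y$. We put $j$ into $S$ if the load of $i$ after $j-1$ bits is at least $T$,
and we give up if the load falls below $1/T$. Step $j$ multiplies the load by at most $2D/b_j$. As $T\geq 2D$,
the load stays below $2DT\leq T^2$.

The lists only shrink, so the product of the probabilities $r$ along a prefix $u$ with $i\in L(u)$
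telescopes to at least
$$
\Big(1-\frac1D\Big)^{D}\,\frac1n\sum_{l\in L(u)}p_l(u)\geq\frac{p_i(u)}{4n}.
$$
Just before the $m$-th branching we therefore have $T\leq a_i(u)\leq 4n/T^{m-1}$. This gives $m\leq K^2$.

The branchings divide the process into at most $K^2+1$ phases. Each phase starts, after the division by $T$ if
there is one, with $1/(wp_i)\leq 1$. Within a phase, reading the bit $v$ multiplies $1/(wp_i)$ by
$r(v|u)/p_i(v|u)$, which has conditional mean at most $1$. By Fact~\ref{ville} we give up in a given phase with
probability at most $1/T$.

(b) Let $U_j$ be the total load of $i$ at those nodes of depth $j$ along whose labels the load has stayed in
$[T^{-1},T^2]$. Given the tree up to depth $j-1$, the variable $U_j$ is a sum of independent terms in $[0,T^2]$ with
total mean at most $U_{j-1}$. Hence $EU_j\leq 1$ and $EU_j^2\leq EU_{j-1}^2+T^2$. Thus
$EV_i^2\leq 1+DT^2\leq T^3$.
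\end{proof}

A single tree discards components too early, because $\theta$ is much larger than $1/N$. We therefore use $K$
trees and ignore a component only if all of them discard it, as in multi-index hashing~\cite{GPY94}.

Let $B_1,\dots,B_K$ be disjoint blocks with union $B$, each with its own schedule. Grow their trees
independently. For $y=(y_1,\dots,y_K)\in\Omega^B$ let $O(y)$ be the set of components that own every $y_k$. If
$O(y)\neq\emptyset$, let $w(y)=\prod_k w(y_k)$ and $L(y)=\bigcup_k L(y_k)$.

\begin{dfn}
A string $y\in\Omega^B$ is {\em admissible} if $O(y)\neq\emptyset$ and $|L(y_k)|\leq 2T^K|O(y)|$ for all $k$.
A {\em cell} is a $K$-tuple of leaves, one from each tree, whose labels form an admissible string.
\end{dfn}

The point of admissibility is that the owners of a cell can pay for its list.

\begin{lem}\label{cost}
The cells and their lists can be computed using $nT^{O(K)}q^2$ operations in expectation. The expected total
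length of their lists is $nT^{O(K)}$.
\end{lem}

\begin{proof}
By~\eqref{count}, the expected total load of a component at one depth of a tree is at most $1$. So, in expectation,
it is in at most $1/\theta$ lists at each depth. This bounds the cost of growing the trees. For the same reason it
owns at most $T^2$ leaves of each tree in expectation. By independence, the expected number of pairs ($K$-tuple of
leaves, common owner) is at most $nT^{2K}$. We enumerate these pairs owner by owner and sort them by tuple. This
gives $|O(y)|$ and identifies the cells. Finally, $|L(y)|\leq 2KT^K|O(y)|$ for every cell.
\end{proof}

\begin{lem}\label{remote}
There is a function $\beta\geq 0$ on $\Omega^B$, depending on the blocks but not on the schedules, such that
$\sum_y\beta(y)\leq N^{-8}$ and
$$
\sum_{l\notin L(y)}p_l(y)\leq\beta(y)\qquad\mbox{whenever }O(y)\neq\emptyset .
$$
\end{lem}

\begin{proof}
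Let $G_{il}$ be the set of $y$ such that every $y_k$ has a prefix $u$ with $p_i(u)>T^{10K}p_l(u)$. The blocks are
independent under $p_l$, so Fact~\ref{ville} gives $p_l(G_{il})\leq (T^{-10K})^K=N^{-10}$. Let $\beta(y)$ be the sum of
$p_l(y)$ over the pairs $(i,l)$ with $y\in G_{il}$. Then $\sum_y\beta(y)\leq n^2N^{-10}\leq N^{-8}$.

Suppose that $i\in O(y)$ and $l\notin L(y)$. In each block, at the prefix $u$ where $l$ is removed from the list, we have
$w(u)p_l(u)<\theta$ and $w(u)p_i(u)\geq T^{-2}$. Hence $y\in G_{il}$.
\end{proof}

\section{Projecting a mixture}\label{s5}

We now describe the random projection behind Lemma~\ref{crude}. It starts by drawing a {\em plan}, which has three parts.
\begin{itemize}
\item Choose a {\em level} $\lambda\in[K]$ and then $s\in[0,\tau^\lambda]$, both uniformly. Independently put each
coordinate into one of $B_1,\dots,B_K$, with probability $s$ each, or else into the remainder $R$.
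\item Choose a uniformly random schedule for each block.
\item Choose uniformly a subset of $R$ of size at most $h$. Its $m$ elements are called {\em cuts}. They split the
rest of $R$, in its natural order, into {\em runs} $R_0,\dots,R_m$, some of which may be empty.
\end{itemize}
For an admissible $y$ let $g_y=\sum_{i\in L(y)}c_ip_i$. Let $\nu_y$ be the product distribution on $\Omega^R$ with marginals
\begin{equation}\label{nu}
\nu_{y,j}=\Big(1-\frac1D\Big)\frac{\sum_{i\in L(y)}p_i(y)\,p_{ij}}{\sum_{i\in L(y)}p_i(y)}+\frac1{DQ}.
\end{equation}

Compute the cells. For each cell, with string $y$, and each run $R_e$, draw $T$ independent samples
$z_{e,1},\dots,z_{e,T}\in\Omega^{R_e}$ from $\nu_y$. The cuts are not sampled. A {\em grid point} consists of a cell,
numbers $t_0,\dots,t_m\in[T]$, and a value in $\Omega$ for each cut. Together, $y$, the $z_{e,t_e}$ and the values at the
cuts form a point $x\in\Omega^d$. We give the grid point the weight
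$$
\varpi=w(y)\prod_{e=0}^m\frac{1}{T\,\nu_y(z_{e,t_e})}.
$$
For a function $\varphi$ on $\Omega^d$ let $\Lambda(\varphi)$ be the sum of $\varpi\,\varphi(x)$ over all grid points.
By~\eqref{count}, and since $\nu_y$ has full support,
\begin{equation}\label{unb}
E[\Lambda(\varphi)\mid\mbox{plan}]=\sum_{x:\ x_B\ {\rm admissible}}\varphi(x).
\end{equation}
Here $\varphi$ may depend on the plan.

Let $F$ be the tensor whose entry at a grid point is $\varpi\, g_y(x)$. It has $2m+2$ indices, each taking at most $N^K$
values. We never write it down. Each pair (cell, $i\in L(y)$) contributes one term of rank one to $F$. The factor of this
term for the run $R_e$ is the vector $\big(p_i(z_{e,t})/(T\nu_y(z_{e,t}))\big)_{t\in[T]}$, and its factor for a cut $j$ is
$p_{ij}$. By Lemma~\ref{cost} and Observation~\ref{access}, we can sample $\Pi(F)$ using $T^{O(K)}Qq^2$ operations in
expectation.

The omitted components have little effect. Let $Z=\Lambda(x\mapsto|g(x)-g_{x_B}(x)|)$. By~\eqref{unb} and
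Lemma~\ref{remote},
\begin{equation}\label{junk}
\big|\,\|F\|_1-\Lambda(|g|)\big|\leq Z,\qquad EZ\leq N^{-8},\qquad E\Lambda(|g|)\leq\|g\|_1 .
\end{equation}
So $\|F\|_1$ is rarely much too large. We have to show that it is not always much too small.

Assume that $\|g\|_1\geq\Delta$, and let $\rho=\sum_ip_i$. For the analysis we introduce a random pair $(I,X)$,
independent of the plan, with
\begin{equation}\label{IX}
P(I=i,X=x)=\frac{|g(x)|}{\|g\|_1}\cdot\frac{p_i(x)}{\rho(x)}\leq Np_i(x).
\end{equation}
Let $\alpha_i=P(I=i)$. For given blocks, let $\sigma_{i,y}$ be the law of $X_R$ conditioned on $I=i$ and $X_B=y$.

\begin{dfn}
Let $(i,x)$ be a possible value of $(I,X)$. A plan is {\em good} for $(i,x)$ if, with $y=x_B$,
\begin{enumerate}
\item[(G1)] for every $k$, the schedule of $B_k$ fits $(i,y_k)$;
\item[(G2)] $P(I=i,X_B=y)\leq T\alpha_i\,p_i(y)$, where $B$ is held fixed;
\item[(G3)] $y$ is admissible;
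\item[(G4)] for every run $R_e$, the probability of $x_{R_e}$ under $\sigma_{i,y}$, conditioned on the coordinates of $x_R$
that precede the run, is at most $T\nu_y(x_{R_e})$.
\end{enumerate}
\end{dfn}

\begin{lem}\label{good}
The plan is good for $(I,X)$ with probability at least $1/T$.
\end{lem}

We postpone the proof to the next section, and first show that the grid sees the mass for which the plan is good.

\begin{lem}\label{lower}
If $\|g\|_1\geq\Delta$, then $E\,\Lambda(|g|)^{1/4}\geq T^{-3K}\|g\|_1^{1/4}$.
\end{lem}

\begin{proof}
Let $\varphi_i(x)=P(I=i,X=x)$ if the plan is good for $(i,x)$, and $\varphi_i(x)=0$ otherwise. Put
$U=\sum_i\Lambda(\varphi_i)$. Then $\Lambda(|g|)\geq\|g\|_1U$. By (G3), \eqref{unb} and Lemma~\ref{good} we have $EU\geq 1/T$.

To bound the second moment, fix the plan, the trees, a component $i$, and a cell with string $y$ such that
$P(I=i,X_B=y)>0$. Let $\sigma'$ be the restriction of $\sigma_{i,y}$ to the points satisfying (G4). For values
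$z=(z_0,\dots,z_m)$ on the runs let $\chi(z)=\sigma'(z)/\nu_y(z)$, where the values at the cuts are summed out. Consider
the average
$$
\bar\chi=T^{-m-1}\sum_{t_0,\dots,t_m}\chi(z_{0,t_0},\dots,z_{m,t_m}).
$$
For a set $\cal E$ of runs, the conditional expectation of $\chi$ under $\nu_y$, given the values on these runs, is
$\chi_{\cal E}=\sigma'(z_{\cal E})/\nu_y(z_{\cal E})$. We claim that $\chi_{\cal E}\leq T^{|{\cal E}|}$. Indeed, write
$\sigma_{i,y}$ as a product of conditional probabilities of the successive runs and cuts. Bound the factors of the runs in
$\cal E$ by (G4), and sum out the other factors from last to first.

As $E\chi_{\cal E}\leq 1$, we get $E\chi_{\cal E}^2\leq T^{|{\cal E}|}$. The pairs of tuples $(t_0,\dots,t_m)$ that agree
exactly on $\cal E$ form a fraction at most $T^{-|{\cal E}|}$ of all pairs. Hence
$$
E\bar\chi^2\leq\sum_{\cal E}T^{-|{\cal E}|}E\chi_{\cal E}^2\leq 2^{h+1}\leq T.
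$$
The cell contributes nothing to $\Lambda(\varphi_i)$ unless (G1) and (G2) hold. In that case it contributes at most
$$
T\alpha_i\,w(y)p_i(y)\,\bar\chi=T\alpha_i\,\bar\chi\prod_k a_i(y_k).
$$
By the triangle inequality in $L_2$,
$$
E[\Lambda(\varphi_i)^2\mid\mbox{plan, trees}]\leq T^3\alpha_i^2\prod_k V_{i,k}^2,
$$
where $V_{i,k}$ is the variable of Lemma~\ref{fit}(b) for the $k$-th tree. The trees are independent given the plan, so
$E\Lambda(\varphi_i)^2\leq T^{3K+3}\alpha_i^2$. Using the triangle inequality again, $EU^2\leq T^{3K+3}$. Finally,
H\"older's inequality gives $EU^{1/4}\geq (EU)^{7/4}(EU^2)^{-3/4}\geq T^{-3K}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{crude}]
Let $Y=(|\Pi(F)|+\Delta)^{1/4}$ and $\mu=\|g\|_1+\Delta$. The factor in Lemma~\ref{chaos} is at most
$({\rm e}K^3\ln T)^{4h+4}\leq T$. By~\eqref{junk} we have $E\|F\|_1\leq\mu$, so
$$
EY^2\leq (T\,E\|F\|_1)^{1/2}+\Delta^{1/2}\leq 2(T\mu)^{1/2}.
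$$
If $\|g\|_1<\Delta$ then $EY\geq(\mu/2)^{1/4}$. Otherwise Lemma~\ref{chaos}, \eqref{junk} and Lemma~\ref{lower} give
$$
EY\geq E\|F\|_1^{1/4}\geq T^{-3K}\|g\|_1^{1/4}-N^{-2}\geq\tfrac12T^{-3K}(\mu/2)^{1/4},
$$
where we used $\|g\|_1\geq 1/N$ and $T^{3K}\leq N$. In both cases $(EY)^4$ is within a factor $T^{O(K)}$ of $\mu$, and
$EY^2\leq T^{O(K)}(EY)^2$. The average of $T^{O(K)}$ independent copies of $Y$ is thus within a factor $2$ of $EY$ with
probability $0.9$. We output its fourth power, aborting if the cost exceeds ten times the bound on its expectation.
\end{proof}

\section{Random blocks}\label{s6}

It remains to prove Lemma~\ref{good}. The difficulty is that $X$ need not look like a sample from $p_I$, because the ratio
in~\eqref{IX} can be as large as $N$. Our first lemma says that it does look like one on a small random set of coordinates.
This is a form of Shearer's inequality (cf.\ the sampling lemma of~\cite{NZ96}). We write $\KL$ for relative entropy, and put
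$$
\gamma=8K^3\tau+2/\ln T.
$$

\begin{lem}\label{transfer}
Let $A\subseteq[d]$. Let $(J,Y)$ be a random pair, where $J$ takes at most $N^2$ values and $Y\in\Omega^A$. Suppose that
$P(J=\iota,Y=y)\leq N^2P_\iota(y)$ for some product distributions $P_\iota$. Independently of $(J,Y)$ and of each other, put
the elements of $A$ into disjoint blocks $B_1,\dots,B_K$, with probability $s\leq\tau$ for each block. Let $B$ be their union.
Let $G_\iota\subseteq\Omega^B$ be sets, possibly depending on the blocks, with $P_\iota(G_\iota)\leq T^{-1/2}$. Then
$P(Y_B\in G_J)\leq\gamma$.
\end{lem}

\begin{proof}
Let $\pi_\iota$ be the law of $Y$ given $J=\iota$. The entropy of $J$ is at most $2\ln N$, so
$E\,\KL(\pi_J\|P_J)\leq 4\ln N=4K^2\ln T$. The chain rule writes $\KL(\pi_\iota\|P_\iota)$ as a sum of terms, one for each
coordinate conditioned on the earlier ones. Since $P_\iota$ is a product and $\KL$ is convex, conditioning on fewer coordinates
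does not increase a term. So the relative entropy of the marginals on $B$ is at most the sum of the terms indexed by $B$. Its
expectation is at most $K\tau\cdot 4K^2\ln T$. Now apply Fact~\ref{kl}.
\end{proof}

The second lemma says that fixing a random set of coordinates brings the others close to a product distribution. It is a variant
of the pinning lemma~\cite{M08,RT12}. Here the product distribution is computed from $\rho$, while $X$ follows the unknown
law~\eqref{IX}. For $y\in\Omega^B$ with $\rho(y)>0$, let $\nu^*_y$ be the product distribution on $\Omega^R$ with marginals
$\nu^*_{y,j}=\sum_ip_i(y)p_{ij}/\rho(y)$.

\begin{lem}\label{pin}
Fix a level $\lambda$, and draw $s$ and the blocks as in the plan. With probability at least $1-4K^2\tau^{-K}/h$, every initial
segment $R'$ of $R$ satisfies
\begin{equation}\label{pinned}
\sigma_{I,X_B}(X_{R'})\leq T^h\,\nu^*_{X_B}(X_{R'}).
\end{equation}
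\end{lem}

\begin{proof}
The density $t=Ks$ of $B$ is uniform on $[0,t_0]$, where $\tau^K\leq t_0\leq 1/2$. Write $E_t$ for expectation given $t$. Let
$\psi(B)=\ln\big(p_I(X_B)/\rho(X_B)\big)$. Then $\psi(\emptyset)=-\ln n$ and $\psi\leq 0$. For $j\notin B$,
$$
\psi(B\cup\{j\})-\psi(B)=\ln\frac{p_{Ij}(X_j)}{\nu^*_{X_B,j}(X_j)}.
$$
Differentiating the polynomial $E_t\psi(B)$ therefore gives
$$
(1-t)\frac{\rm d}{{\rm d}t}E_t\psi(B)=E_t\sum_{j\notin B}\big(\psi(B\cup\{j\})-\psi(B)\big)
=E_t\ln\frac{p_I(X_R)}{\nu^*_{X_B}(X_R)}.
$$
By the chain rule and~\eqref{IX},
$$
E_t\ln\frac{\sigma_{I,X_B}(X_R)}{p_I(X_R)}\leq E\ln\frac{P(X\mid I)}{p_I(X)}\leq 2\ln N.
$$
The sum of the last two expected logarithms involving $X_R$ is $\kappa(t):=E_t\KL(\sigma_{I,X_B}\|\nu^*_{X_B})\geq 0$. Hence
$$
\int_0^{t_0}\kappa(t)\,{\rm d}t\leq\int_0^{t_0}\frac{\kappa(t)}{1-t}\,{\rm d}t
\leq\ln n+2\ln N\int_0^{1/2}\frac{{\rm d}t}{1-t}\leq 3\ln N.
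$$
So the expected relative entropy is at most $3K^2\tau^{-K}\ln T$. Given $B$, $I$ and $X_B$, Fact~\ref{ville} shows that the set of
$x_R$ violating~\eqref{pinned} for some $R'$ has $\nu^*_{X_B}$-measure at most $T^{-h}$. The lemma follows from Fact~\ref{kl}.
\end{proof}

No single level has to produce admissible strings. We find one that does by comparing the levels along a nested family of blocks.

\begin{proof}[Proof of Lemma~\ref{good}]
Take a complete $K$-ary tree of depth $K$. Independently of $(I,X)$, attach a set of coordinates to each vertex as follows. Draw
$s_0$ uniformly from $[0,1]$, and put each coordinate into the set of the root with probability $s_0$. Each coordinate in the set of
an internal vertex is passed to at most one child, with probability $\tau$ for each child. The sets of the children of a vertex of
depth $\lambda-1$ are then distributed as the blocks of a plan of level $\lambda$. For $A\subseteq[d]$ let
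$$
\cN(A)=\{l\in[n]:\ p_l(X_A)\geq p_I(X_A)/N\}.
$$
This set contains $I$.

Consider an internal vertex with set $A$. Let $B_1,\dots,B_K$ be the sets of its children, and let $y=X_B$. Call the vertex
{\em regular} if the following hold.
\begin{enumerate}
\item[(i)] Condition (G2) holds for $(I,X)$, and for each $k$ some schedule fits $(I,y_k)$.
\item[(ii)] At least half of the $l\in\cN(A)$ satisfy $p_l(u)\geq p_I(u)/T$ for all prefixes $u$ of all the $y_k$.
\item[(iii)] $\beta(y)\leq N^{-2}\rho(y)$, where $\beta$ is from Lemma~\ref{remote}.
\item[(iv)] Inequality~\eqref{pinned} holds for every initial segment of $R=[d]\setminus B$.
\end{enumerate}

{\em All vertices are regular with probability at least $1/2$.}
For fixed $i$ and fixed blocks, the strings violating (G2) have $p_i$-measure at most $1/T$. By Lemma~\ref{fit}(a), those
violating (i) have $p_i$-measure at most $(K^3+K+1)/T\leq T^{-1/2}$. Condition on $s_0$ and apply Lemma~\ref{transfer} to
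$(I,X)$ on $[d]$. It shows that (i) fails with probability at most $\gamma$.

For (ii), condition on $A$ and let $I'$ be a uniformly random element of $\cN(A)$. By~\eqref{IX} and the definition of $\cN(A)$,
$$
P(I=i,\ I'=l,\ X_A=z)\leq N^2p_l(z).
$$
Apply Lemma~\ref{transfer} with $J=(I,I')$, $Y=X_A$ and $P_{(i,l)}=p_l$. The set $G_{(i,l)}$ consists of the strings $y$ such that
some $y_k$ has a prefix $u$ with $p_i(u)>Tp_l(u)$. By Fact~\ref{ville} it has $p_l$-measure at most $K/T\leq T^{-1/2}$. So the expected
fraction of $l\in\cN(A)$ violating the inequality in (ii) is at most $\gamma$, and (ii) fails with probability at most $2\gamma$.

By~\eqref{IX} we have $P(X_B=y)\leq N\rho(y)$ for fixed blocks. So (iii) fails with probability at most
$N^3\sum_y\beta(y)\leq N^{-5}$. Lemma~\ref{pin} handles (iv). By the choice of $\tau$, $h$ and $T$,
$$
3\gamma+N^{-5}+4K^2\tau^{-K}/h\leq K^{-K}/2 .
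$$
There are fewer than $K^K$ internal vertices, which proves the claim.

{\em Some vertex is balanced.}
Call an internal vertex {\em balanced} if $|\cN(B_k)|\leq T^K|\cN(A)|$ for all $k$. If there were none, we could walk down from the root,
multiplying $|\cN|$ by more than $T^K$ in each of $K$ steps. This is impossible, since $T^{K^2}\geq n$. Consequently there is a fixed
vertex which is both regular and balanced with probability at least $K^{-K}/2$.

{\em The blocks of a regular balanced vertex extend to a good plan.}
Choose the schedules given by (i), so that (G1) and (G2) hold. The load of $I$ is at least $1/T$ along every $y_k$. Hence the components
in (ii) are never removed from the lists and own every $y_k$, and $|O(y)|\geq|\cN(A)|/2$. The load of $I$ is also at most $T^2$. Hence
every $l\in L(y_k)$ satisfies
$$
p_l(y_k)/p_I(y_k)\geq\theta/T^2=T^{-10K-4}\geq 1/N,
$$
where we used $K\geq 11$. Thus $|L(y_k)|\leq|\cN(B_k)|\leq T^K|\cN(A)|\leq 2T^K|O(y)|$, which is (G3).

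By (iii) and Lemma~\ref{remote}, the components outside $L(y)$ carry a fraction at most $N^{-2}\leq 1/(DQ)$ of $\rho(y)$. Comparing
with~\eqref{nu}, we get $\nu_{y,j}\geq(1-1/D)\nu^*_{y,j}$. So by (iv),
\begin{equation}\label{fewcuts}
\sigma_{I,y}(X_{R'})\leq 4T^h\nu_y(X_{R'})\qquad\mbox{for every initial segment $R'$ of $R$}.
\end{equation}
Scan $R$ in order, keeping the product of the ratios
$\sigma_{I,y}(X_j\mid\mbox{earlier coordinates})/\nu_{y,j}(X_j)$ since the last cut. When the factor of $j$ would bring the product above
$T$, make $j$ a cut and start again from $1$. Then every run satisfies (G4). The initial segment ending at the $m$-th cut has
$\sigma_{I,y}/\nu_y>T^m$, so~\eqref{fewcuts} gives $m\leq h$.

Finally, the plan has the level of our fixed vertex with probability $1/K$. Given the blocks and $(I,X)$, it has the schedules and cuts just
described with probability at least $(D+1)^{-K^3-h}$. So it is good with probability at least
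$\frac12K^{-K-1}(D+1)^{-K^3-h}$, which is at least $1/T$ by~\eqref{par}.
\end{proof}

\begin{rem}[on the relative error]
The term $\eps\|f_1-f_2\|_1$ is unlikely to be avoidable. Let ${\cal A},{\cal B}\subseteq\{0,1\}^d$ have $n$ elements each. Let $f_1$ be
uniform on $\cal A$, and let $f_2$ be the average over $b\in\cal B$ of the uniform distributions on the subcubes $\{x:x\cdot b=0\}$. Then
$\|f_1-f_2\|_1=2$ if no $a\in\cal A$ is orthogonal to any $b\in\cal B$, and $\|f_1-f_2\|_1\leq 2-2^{1-d}/n$ otherwise. So a purely additive
error $\Delta$ in time $n^{1+\eta}\Delta^{-\eta}{\rm poly}(d)$, for every $\eta>0$, would refute the orthogonal vectors conjecture, which
follows from the strong exponential time hypothesis~\cite{W05}.
\end{rem}

\begin{rem}[on all pairs]
The projection $\Pi(F)$ is linear in the coefficients $c_i$, and its random choices depend only on the components. Given $m$ mixtures with
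$n$ components in total, we can therefore project each mixture separately and subtract, as in~\cite{MS08}. This gives the estimate of
Lemma~\ref{crude} for all pairs using $T^{O(K)}(Qq^2+m^2)\ln(m/\delta)$ operations. The improvement to relative error $\eps$ is adaptive and
has to be done for each pair.
\end{rem}

\begin{que}
Can the factor $\Delta^{-\eta}$ in Theorem~\ref{main} be replaced by a power of $\ln(1/\Delta)$? Can all pairwise distances between $m$ mixtures
be approximated as in Theorem~\ref{main} in time almost linear in $n+m^2$?
\end{que}

\section{Appendix}

\subsection{Moments of the Cauchy projection}

\begin{proof}[Proof of Lemma~\ref{chaos}]
For $0<p<1$ and a random variable $Y$ write $[Y]_p=(E|Y|^p)^{1/p}$. A standard Cauchy variable $\xi$ has
$[\xi]_p=\cos(\pi p/2)^{-1/p}\geq 1$. Let $F_t$ be the tensor obtained from $F$ by setting the first index to $t$. Given
$\xi_2,\dots,\xi_H$, the variable $\Pi(F)$ is Cauchy with scale $\sum_t|\Pi(F_t)|$. Hence
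$$
[\Pi(F)]_p=[\xi]_p\,\Big[\sum_t|\Pi(F_t)|\Big]_p .
$$
By the reverse Minkowski inequality this is at least $\sum_t[\Pi(F_t)]_p$. Induction on $H$, with $p=1/4$, gives the first claim.

For the second claim take $p=1-1/\ln M\geq 1/2$. Then $\cos(\pi p/2)\geq 1-p$, so $[\xi]_p\leq(\ln M)^2$. By subadditivity of $x^p$ and
H\"older's inequality,
$$
\Big[\sum_t|\Pi(F_t)|\Big]_p\leq\Big(\sum_t[\Pi(F_t)]_p^p\Big)^{1/p}\leq M^{1/p-1}\sum_t[\Pi(F_t)]_p,
$$
and $M^{1/p-1}={\rm e}^{1/p}\leq{\rm e}^2$. By induction, $[\Pi(F)]_{1/2}\leq[\Pi(F)]_p\leq({\rm e}\ln M)^{2H}\|F\|_1$.
\end{proof}

\subsection{Basic properties of likelihood ratios}

We used two standard facts. The first is Ville's maximal inequality.

\begin{fct}\label{ville}
A nonnegative supermartingale that starts at a value at most $1$ ever exceeds $t$ with probability at most $1/t$. In particular, let $P$ and
$P'$ be distributions on strings of a fixed length. A string drawn from $P$ has a prefix $u$ with $P'(u)>tP(u)$ with probability at most $1/t$.
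\end{fct}

The second is the data processing inequality for the indicator of a set, combined with the bound $\ln 2$ on the entropy of one bit.

\begin{fct}\label{kl}
If $P'(G)\leq 1/t$ for some $t>1$, then $P(G)\leq\big(\KL(P\|P')+\ln 2\big)/\ln t$.
\end{fct}

\end{document}
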